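# Sharp Parameter Bounds for Neural Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural trees approximate sums of clique functions on a graph by passing messages on an auxiliary tree. The known bound on their number of parameters is exponential in the treewidth. We show that treewidth plays no role. For every graph without isolated nodes, we express the metric entropy of Lipschitz graph-compatible functions through the clique degrees of the nodes. We prove that a neural tree with shared, bounded weights needs the square root of this entropy in parameters, and that this number suffices. At fixed clique number, the bounds match up to one logarithmic factor on all these graphs. They match up to constants on graphs of bounded degeneracy and on dense multipartite graphs. The optimal dependence on the accuracy is $\epsilon^{-\omega/2}$, where $\omega$ is the clique number. We also show that the previously stated linear dependence on the number of nodes fails for all ReLU networks, even on paths.

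## I. Introduction

The log-density of an undirected graphical model is a sum of functions on the cliques of a graph. Talak, Hu, Peng, and Carlone [1] call such sums *graph-compatible*, and propose their approximation as a design goal for graph neural networks. Their *neural tree* passes messages on a hierarchy of tree decompositions, called the H-tree. Their main result [1, Theorem 7 and its corollary] states that
$$N=O\big(n\,(\mathrm{tw}+1)^{2\,\mathrm{tw}+3}\,\epsilon^{-(\mathrm{tw}+1)}\big)\tag{1}$$
parameters give uniform error $\epsilon$ when the clique functions are 1-Lipschitz. Here $n$ is the number of nodes and $\mathrm{tw}$ is the width of the decomposition.

A better bound follows from the theory of deep networks. If there are $m$ maximal cliques, of size at most $\omega$, one can apply Yarotsky's optimal construction [4] to each clique with accuracy $\epsilon/m$. This uses $O(m(m/\epsilon)^{\omega/2})$ parameters. It ignores how the cliques overlap, and leaves open how the true cost depends on the graph.

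**Contribution.** We first determine the metric entropy of the Lipschitz compatible functions, up to logarithmic factors in general and up to constants on large classes of graphs (Section IV). On dense graphs it is polynomially smaller than the cost of describing the cliques separately.

We then prove that the parameter complexity of neural trees with shared weights is the square root of this entropy (Sections V and VI). For the node-specific weights used in the analysis of [1], we obtain the optimal exponent of $\epsilon$. At finite precision we also obtain the dependence on the graph. Three examples follow; the last assumes $\epsilon\ge2^{-n}$.

| Graph | Stated in [1] | Clique by clique [4] | This paper, shared weights |
|---|---|---|---|
| Path | $n\epsilon^{-2}$ (see Remark 5) | $n^2\epsilon^{-1}$ | $\Theta(n^{3/2}\epsilon^{-1})$ |
| Square grid | $(n/\epsilon)^{\Theta(\sqrt n)}$ | $n^2\epsilon^{-1}$ | $\Theta(n^{3/2}\epsilon^{-1})$ |
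| $K_{n/3,n/3,n/3}$ | $(n/\epsilon)^{\Theta(n)}$ | $n^{15/2}\epsilon^{-3/2}$ | $\Theta\big(n^5\epsilon^{-3/2}\sqrt{\log(n/\epsilon)}\big)$ |

## II. Related Work

**Structured Approximation.** Bound (1) builds on Poggio et al. [3] and is restated in [2]. Vandermeulen, Tai, and Aragam [8] show that the clique number governs the rate of density estimation for a fixed Markov random field. Bhattacharya, Fan, and Mukherjee [9] treat interaction models of growing dimension in $L^2$. Riekert [7] gives polynomial upper bounds for compositions of low-dimensional Lipschitz functions. To our knowledge, sharp graph-dependent bounds in the uniform norm were not known.

**Deep ReLU Networks.** Lipschitz functions on $[0,1]^k$ have entropy of order $\epsilon^{-k}$ [10]. Yarotsky [4] approximates them with $O(\epsilon^{-k/2})$ weights, using the bit extraction of Bartlett, Maiorov, and Meir [5]. Zhang [6] gives sharp rates under affine weight tying in fixed dimension. Our decoder uses bit extraction and the piecewise linear interpolation of [4]. The exponent $\omega/2$ for a *fixed* graph is essentially a consequence of that work. We pass from packings to parameter bounds by standard sign counting [15], [17] and weight rounding (see [18]).

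**Sparsification.** Replacing a sum by a random sample of its terms goes back to Maurey [11]. Additive sparsifiers are known for cuts [12] and for constraints over a fixed finite alphabet [13]. Here the domain is continuous and each clique has its own function. We therefore sample a resolution for each clique, using the single-term estimator of Rhee and Glynn [14]. The degree-dependent sampling scheme and the packing that matches it are the main new ingredients.

## III. Problem Statement and Preliminaries

**Problem.** Let $\mathcal G$ be a graph with $n$ nodes, none isolated. Let it have $m$ maximal cliques, and let $\omega$ be the largest clique size. As in [1], consider the class $\mathcal L(\mathcal G)$ of functions $f:[0,1]^n\to[0,1]$ of the form
$$f(x)=\sum_C\theta_C(x_C).$$
The sum is over maximal cliques, and each $\theta_C:[0,1]^C\to[0,1]$ is 1-Lipschitz in the sup norm. We seek the least number of parameters that gives uniform error at most $\epsilon$ for every such $f$.

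**Conventions.** Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $\omega$, unless stated otherwise. We assume $0<\epsilon\le\epsilon_0$ for a small constant $\epsilon_0=\epsilon_0(\omega)$, and put
$$L=\log_2(2m/\epsilon).$$
The upper bounds hold for all $\epsilon\le1$ and do not use the condition $f\le1$.

## IV. Entropy of Graph Compatible Functions

Let $m_k$ be the number of maximal cliques of size $k$, and let $V_k$ be the set of nodes they cover. For $v\in V_k$, let $d_k(v)$ be the number of these cliques that contain $v$. Let $\bar d_k(v)$ be the largest number of them that contain both $v$ and one other fixed node.

**Definition 1 (Degree profile).** Put $\Lambda_2(d)=\log_2(2\max\{1,d/L\})$ and $\Lambda_k(d)=1$ for $k\ge3$. Define
$$\nu_k^-(v)=\min\{L,\ d_k(v)/\bar d_k(v)\},\qquad \nu_k^+(v)=\min\{L,\ d_k(v)\}\,\Lambda_k(d_k(v))^2,$$
$$S_k^\pm=\sum_{v\in V_k}\big(\nu_k^\pm(v)\,d_k(v)^k\big)^{\frac1{k+1}},\qquad \Psi^\pm=\sum_{k=2}^{\omega}(S_k^\pm)^{k+1}\epsilon^{-k}.$$

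Since $\bar d_2=1$, $\Lambda_2(d_2(v))\le L$, and $\nu_k^-\ge1$, we have
$$\Psi^-\le\Psi^+\le L^2\,\Psi^-.\tag{2}$$
Up to logarithmic factors, both equal $\sum_k\epsilon^{-k}\big(\sum_vd_k(v)^{k/(k+1)}\big)^{k+1}$.

Let $H(\mathcal G,\epsilon)$ be the logarithm of the least number of sup-norm balls of radius $\epsilon$ that cover $\mathcal L(\mathcal G)$.

**Theorem 2 (Entropy).** $\Psi^-\lesssim H(\mathcal G,\epsilon)\lesssim\Psi^+$.

*Proof:* See Appendix B. ∎

## V. Neural Tree Architecture

### A. H-tree

The H-tree $\mathcal J$ of [1] starts from a tree decomposition of $\mathcal G$. A bag that induces a complete graph receives one leaf for each of its nodes. Any other bag receives as children the bags of a decomposition of its induced subgraph, and the construction recurses.

We allow any decompositions in which no bag contains another and each non-complete graph has at least two bags. Junction trees of minimal triangulations qualify. Such a decomposition has at most as many bags as nodes, and bags shrink strictly along the recursion. Also, every clique lies in some bag. This gives the only two facts we need.

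- **(H1)** $\mathcal J$ is a tree with diameter at most $3n$, degrees at most $2n$, and $2^{O(n\log n)}$ nodes.
- **(H2)** Each maximal clique $C$ has its own node $u_C$, whose children are leaves representing the nodes of $C$.

### B. Message Passing on the H-tree

A leaf representing $v$ starts in state $(x_v,0,\dots,0)$, and all other states start at zero. A *shallow network* is a map $y\mapsto W_2\,\mathrm{ReLU}(W_1y+b_1)+b_2$. The output is read at the leaves representing a fixed node $v_0$. We count all nonzero weights and biases over all iterations.

**Shared weights.** The architecture of [1] uses one aggregation function per iteration, together with trainable edge parameters $\kappa_{w,u}$. We take
$$h_u^t=U_t\Big(h_u^{t-1},\ \frac1n\sum_{w\sim u}M_t(h_u^{t-1},h_w^{t-1},\kappa_{w,u})\Big),\tag{3}$$
with shallow networks $U_t$ and $M_t$. A shallow network applied to the mean state of the leaves of $v_0$ gives the output. The nonzero entries of the vectors $\kappa_{w,u}$ are counted too, and all parameters lie in $[-1,1]$.

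**Node-specific weights.** The analysis of [1] gives each node, at each iteration, its own shallow network. This network acts on the states of the node and its neighbors. The output is a shallow network of the states of the leaves of $v_0$. The weights are arbitrary real numbers.

**Finite precision.** This is the node-specific model with parameters in $[-1,1]\cap2^{-b}\mathbb Z$. Here $b=\lceil b_0L\rceil$ for a sufficiently large constant $b_0(\omega)$.

We write $N_{\rm sh}$, $N_{\rm ns}$, and $N_{\rm fp}$ for the least number of parameters that solves the problem of Section III in these three models.

## VI. Expressive Power of Neural Trees

We now state the main result.

**Theorem 3.** For every $\mathcal G$ and $\epsilon$ as in Section III, and every H-tree of $\mathcal G$:

1. $\sqrt{\Psi^-}\lesssim N_{\rm sh}\lesssim\sqrt{\Psi^+}$.
2. $\sqrt{\Psi^-}\lesssim N_{\rm ns}\lesssim\sqrt{m\Psi^+}+mn$.
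3. $\Psi^-/L\lesssim N_{\rm fp}\lesssim\Psi^+/L$.

The upper bounds use states whose dimension depends only on $\omega$. The lower bounds allow any dimension. Those in parts 2 and 3 hold for all feedforward ReLU networks with the corresponding weights, even if the architecture depends on $f$.

*Proof:* See Appendix C. ∎

By (2), part 1 determines $N_{\rm sh}$ within a factor $O(L)$. The next result lists cases where no gap remains.

**Corollary 4.**

1. For every fixed graph, $N_{\rm sh}$ and $N_{\rm ns}$ are of order $\epsilon^{-\omega/2}$, with constants depending on the graph.
2. Suppose every subgraph of $\mathcal G$ has a node of degree at most $\Delta$. This covers planar graphs ($\Delta=5$) and graphs of treewidth at most $\Delta$. With constants depending only on $\Delta$,
$$N_{\rm sh}^2\ \asymp\ L\,N_{\rm fp}\ \asymp\ H(\mathcal G,\epsilon)\ \asymp\ \sum_km_k^{k+1}\epsilon^{-k}.$$
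3. If $\omega\ge3$, then
$$N_{\rm sh}\lesssim\sqrt{\min\{m,nL\}}\;(m/\epsilon)^{\omega/2}.$$
The complete $\omega$-partite graph with equal parts attains this bound whenever $\epsilon\ge2^{-n}$.

*Proof:* See Appendix D. ∎

**Remark 5 (Dependence on the graph size).** Take a path, with its edges as bags. For fixed $\epsilon$, both [1, Theorem 7] and (1) assert that $O(n)$ parameters suffice. The final summation is not charged there, but it costs only $O(n)$ weights in a feedforward network. Theorem 3 shows that every ReLU network needs $\Omega(n^{3/2}/\epsilon)$ weights in the worst case. Those statements therefore cannot hold with a constant independent of $n$. The cause is that the errors made on different cliques add up.

**Remark 6 (Sources of the gain).** On $K_{n/3,n/3,n/3}$, sparsification alone lowers the clique-by-clique power of $n$ from $15/2$ to $13/2$, by part 2. Weight sharing lowers it to the optimal value $5$.

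**Remark 7 (Scope).** The analysis in [1] takes scalar states for simplicity, whereas ours have constant dimension. Parts 1 and 2 use many iterations and high-precision weights, as does [4]. Part 3 gives the cost at logarithmic precision.

## VII. Conclusion

The parameter complexity of neural trees is governed by clique sizes and clique degrees, and not by treewidth. Two gaps remain open. The first is the logarithmic gap (2), which can occur at nodes lying in many maximal cliques of size two, or at edges lying in many maximal cliques. The second is the polynomial gap in the graph size in part 2 of Theorem 3, for node-specific weights of unlimited precision.

## References

[1] R. Talak, S. Hu, L. Peng, and L. Carlone, "Neural trees for learning on graphs," *NeurIPS*, 2021.

[2] N. Hughes et al., "Foundations of spatial perception for robotics: Hierarchical representations and real-time systems," arXiv:2305.07154.

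[3] T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, and Q. Liao, "Why and when can deep-but not shallow-networks avoid the curse of dimensionality: A review," *Int. J. Autom. Comput.*, 2017.

[4] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[5] P. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, 1998.

[6] S. Zhang, "Sharp approximation rates for neural networks with affine latent parameterizations," arXiv:2608.31157.

[7] A. Riekert, "Deep neural network approximation of composite functions without the curse of dimensionality," arXiv:2304.05790.

[8] R. Vandermeulen, W. M. Tai, and B. Aragam, "Dimension-independent rates for structured neural density estimation," arXiv:2411.15095.

[9] S. Bhattacharya, J. Fan, and D. Mukherjee, "Deep neural networks for nonparametric interaction models with diverging dimension," arXiv:2302.05851.

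[10] A. Kolmogorov and V. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] N. Bansal, O. Svensson, and L. Trevisan, "New notions and constructions of sparsification for graphs and hypergraphs," *FOCS*, 2019.

[13] E. Pelleg and S. Živný, "Additive sparsification of CSPs," *ESA*, 2021.

[14] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[15] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, 2013.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Netw.*, 2017.

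[18] W. Ou and H. Bölcskei, "Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression," arXiv:2410.06378.

## Appendix

### A. Notation and Elementary Bounds

We write $t_+=\max\{t,0\}$ and $[q]=\{1,\dots,q\}$. All norms are sup norms, and floors of vectors are taken coordinatewise. We use three standard results.

- *Bernstein's inequality* [16]. Let $Z_i$ be independent and centered, with $|Z_i|\le b$ and total variance at most $\sigma^2$. Then $\Pr(|\sum Z_i|>\sqrt{2\sigma^2t}+bt)\le2e^{-t}$.
- *Bounded differences* [16]. Let $F$ be a function of independent variables that changes by at most $a_j$ when the $j$th variable changes. Then each of the events $\pm(F-\mathbb EF)\ge t$ has probability at most $\exp(-2t^2/\sum a_j^2)$.
- *Warren's bound*, in the form of [15]. A family of $s\ge N$ polynomials of degree at most $d$ in $N$ real variables takes at most $(8eds/N)^N$ sign vectors in $\{-1,0,1\}^s$.

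**Lemma 8.** We have
$$m^{2+1/(3\omega)}\epsilon^{-2}\lesssim\Psi^-\le\Psi^+\lesssim\sum_km_k^{k+1}\epsilon^{-k}.$$
Since $n\le\omega m$, it follows that
$$mL^3+nL\lesssim\sqrt{\Psi^-},\qquad mL^3+mn\lesssim\Psi^-/L.\tag{4}$$

*Proof:* For $R\ge1$ we have $\log_2^2(2R)\le3R$. Hence $\nu_k^+\le3d_k$ and $S_k^+\le2km_k$, which gives the upper bound.

For the lower bound, choose $k$ with $m_k\ge m/\omega$ and put $n_k=|V_k|$. Then $S_k^-\ge n_k$. Since $d_k(v)\le n_k^{k-1}$, also $S_k^-\ge m_kn_k^{-(k-1)/(k+1)}$. Using the first bound $k-1$ times and the second twice,
$$(S_k^-)^{k+1}\ge m_k^2\,n_k^{(k-1)^2/(k+1)}\ge m_k^2\,n_k^{1/3}.$$
Finally, $n_k\ge m_k^{1/k}$. ∎

### B. Proof of Theorem 2

The proof has three parts. We expand each clique function over dyadic scales, discard most of the fine-scale terms at random, and construct a matching packing.

#### 1) Multiscale Expansion

For $F:[0,1]^k\to\mathbb R$ and $j\ge0$, define
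$$\Pi_jF(x)=\int_0^1F\big(2^{-j}\lfloor2^jx+s\mathbf 1\rfloor\big)\,ds=\sum_{z\in\{0,\dots,2^j\}^k}F(2^{-j}z)\,\phi(2^jx-z).$$
Here
$$\phi(t)=\big(1-\max\{0,t_1,\dots,t_k\}+\min\{0,t_1,\dots,t_k\}\big)_+\le(1-\|t\|)_+$$
is the measure of the set of $s\in[0,1)$ with $\lfloor t+s\mathbf 1\rfloor=0$. These operators satisfy
$$\Pi_J\Pi_j=\Pi_j\qquad(J\ge j).\tag{5}$$
Indeed, with $r=2^{J-j}$, we have $\big\lfloor\lfloor2^Jx+s\mathbf 1\rfloor/r+s'\mathbf 1\big\rfloor=\lfloor2^jx+s''\mathbf 1\rfloor$ for $s''=(s+\lfloor rs'\rfloor)/r$. If $s$ and $s'$ are independent and uniform on $[0,1)$, then $s''$ is uniform too.

A *term* of level $j$ is a function
$$x\mapsto\alpha\,2^{-j}\sum_{z\in\{0,\dots,2^j\}^k}c(z)\,\phi(2^jx-z),$$
with a positive integer *amplitude* $\alpha$ and *digits* $c(z)\in\{-6,\dots,6\}$. Its *size* is $(2^j+1)^k$. We also allow an empty term, which has value zero and size zero.

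For a clique function $\theta$, put $Q_j=\Pi_j(2^{-j}\lfloor2^j\theta\rfloor)$. Then $\|Q_j-\theta\|\le2^{1-j}$. Let $\delta_0=Q_0$ and $\delta_j=Q_j-Q_{j-1}$ for $j\geq 1$, so that $\|\delta_j\|\le6\cdot2^{-j}$.

At a grid point of level $j$, the value of $Q_{j-1}$ is the average of two multiples of $2^{1-j}$. Hence $\delta_j$ is a multiple of $2^{-j}$ there. By (5), $\delta_j=\Pi_j\delta_j$, so $\delta_j$ is a term of level $j$ and amplitude one. For $j<0$, let $\delta_j$ be empty.

#### 2) Sparsification

**Lemma 9 (Sparsification).** For every $f\in\mathcal L(\mathcal G)$ there are terms $g_{C,s}$, $0\le s\le O(L)$, with levels $O(L)$ and amplitudes at most $3m$, such that
$$\Big\|f-\sum_{C,s}g_{C,s}(x_C)\Big\|\le\epsilon,\qquad \sum_C\operatorname{size}(g_{C,s})\lesssim2^{-s}\Psi^+\quad\text{for each }s.$$

*Proof:* It suffices to treat the cliques of one size $k$, with error $\epsilon/\omega$. Write $d(v)=d_k(v)$, $S=S_k^+$, and
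$$R(d)=\max\{1,d/L\},\qquad\beta(d)=\big(\Lambda_k(d)^2/R(d)\big)^{1/(k+1)}\le2.$$
Then $S=\sum_vd(v)\beta(d(v))$.

*Degree classes.* For $D=1,2,4,\dots$ with $D\le m$, let $\mathcal E_D$ consist of the cliques with $\min_{v\in C}d(v)\in[D,2D)$. Let $n_D$ be the number of nodes with $d(v)\ge D$. The cliques in $\mathcal E_D$ involve at most $n_D$ variables, and $|\mathcal E_D|\le2Dn_D$.

The function $d\beta(d)$ is $d^{k/(k+1)}$ times a nondecreasing function. Summing a geometric series gives
$$\sum_DDn_D\beta(D)=\sum_v\sum_{D\le d(v)}D\beta(D)\lesssim S.\tag{6}$$

Fix a nonempty class $\mathcal E_D$ and a constant $A\ge2$, to be chosen below. Let $q=q_D=2^J$ be the least power of two with $q\ge AS/(\epsilon\beta(D))$. Since $S\le2km$ and $\beta(D)\ge1/m$, we have $\ln(q+1)\lesssim L\log A$. Replacing each $\theta_C$, $C\in\mathcal E_D$, by $\sum_{j\le J}\delta_{C,j}$ incurs total error $O(Dn_D/q)$.

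*Sampling.* Write $R=R(D)$ and $\Lambda=\Lambda_k(D)$. Put $\gamma=4$ if $k=2$ and $\gamma=6$ otherwise. Let $I\ge0$ be the least integer with $\gamma^I\Lambda\ge R$. When $k=2$ we have $I\le\Lambda$. Thus, for all $k$,
$$\sum_{i<I}(4/\gamma)^i\le3\Lambda,\qquad\sum_{i<I}(\gamma/2^k)^i\le4\Lambda.\tag{7}$$

For $0\le i<I$, let $\alpha_i=\lceil2R/(\gamma^i\Lambda)\rceil$. Then $\alpha_i\le3R/(\gamma^i\Lambda)\le 3m$ and $\sum_i1/\alpha_i<1$. Independently for each $C\in\mathcal E_D$, set
$$g_{C,0}=\alpha_i\,\delta_{C,J-i}\quad\text{with probability }1/\alpha_i\qquad(0\le i<I),$$
and let $g_{C,0}$ be empty with the remaining probability. For $s\ge1$, set $g_{C,s}=\delta_{C,J-I-s+1}$. Then $\mathbb E\sum_sg_{C,s}=\sum_{j\le J}\delta_{C,j}$.

*Error.* If $I=0$, nothing is random. Otherwise $R=D/L$, and (7) gives, at every point,
$$|g_{C,0}|\le18R/q,\qquad\mathbb E\,g_{C,0}^2\le36q^{-2}\sum_{i<I}4^i\alpha_i\lesssim R/q^2.$$
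Let $Z=\sum_{C\in\mathcal E_D}(g_{C,0}-\mathbb Eg_{C,0})$. The operator $\Pi_J$ uses the same shift in every coordinate, so (5) gives $Z=\Pi_JZ$. Hence $\|Z\|$ is attained on a grid of at most $(q+1)^{n_D}$ points.

Apply Bernstein's inequality with $t=n_D\ln(q+1)+2\lesssim n_DL\log A$, and take a union bound. With probability greater than $2/3$,
$$\|Z\|\lesssim\frac{\sqrt{Dn_DRt}+Rt}{q}\lesssim\frac{Dn_D\log A}{q}.\tag{8}$$

*Size.* By (7), the expected size of $g_{C,0}$ is
$$O\Big(q^k\sum_{i<I}2^{-ki}/\alpha_i\Big)=O(q^k\Lambda^2/R).$$
Since $2^{-kI}\le\gamma^{-I}\le\Lambda/R$, the size of $g_{C,s}$ for $s\ge1$ is $O(2^{-s}q^k\Lambda^2/R)$. By Markov's inequality, we can fix an outcome that satisfies (8) and
$$\sum_{C\in\mathcal E_D}\operatorname{size}(g_{C,s})\lesssim2^{-s}Dn_D\,\beta(D)^{k+1}q^k\lesssim2^{-s}(AS/\epsilon)^kDn_D\beta(D)\qquad(s\ge0).$$

Now sum over $D$, using (6). The total error is $O(\epsilon\log A/A)$, which is at most $\epsilon/\omega$ for a large constant $A$. The total size at index $s$ is $O(2^{-s}S^{k+1}\epsilon^{-k})$. ∎

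The approximant is specified by $O(\Psi^+)$ digits, together with $O(L)$ bits for the level and amplitude of each of its $O(mL)$ terms. With (4), this proves the upper bound in Theorem 2.

#### 3) Packing

The next lemma gives the lower bound in Theorem 2.

**Lemma 10 (Packing).** The class $\mathcal L(\mathcal G)$ contains $\exp(\Omega(\Psi^-))$ functions at pairwise distances greater than $5\epsilon$.

*Proof:* Choose $k$ giving the largest summand of $\Psi^-$. We use only the maximal cliques of size $k$ and drop the subscript $k$. Write $S=S^-$, $\nu=\nu^-$, and $\beta_v=(\nu(v)/d(v))^{1/(k+1)}\le1$, so that $S=\sum_vd(v)\beta_v$.

Put $\ell=\lceil\frac12\log_2(S/\epsilon)\rceil$. For small $\epsilon_0$, Lemma 8 gives $(S/\epsilon)^{k+1}\ge\Psi^-/(\omega\epsilon)\ge2m/\epsilon$. Therefore
$$\ell\ge L/(2k+2),\qquad2^\ell\le2\sqrt{S/\epsilon}.\tag{9}$$

**Step 1: Grouping the cliques.** Give each node a uniform color in $[k]$ and a uniform tag in $[\ell]$, all independent. Call a clique *rainbow* if it uses all $k$ colors.

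For $v$ of color 1, let $a_{v,j}$ count the rainbow cliques through $v$ whose node of color 2 has tag $j$. For other $v$, put $a_{v,j}=0$. Let $a_v=\sum_ja_{v,j}$ and $p=(k-1)!/k^k$.

Since $\mathbb Ea_v=p\,d(v)$ and $a_v\le d(v)$, we have $a_v\ge p\,d(v)/2$ with probability at least $p/2$. Two rainbow cliques either share their node of color 2, or have equal tags with probability $1/\ell$. Hence, by (9),
$$\mathbb E\sum_ja_{v,j}^2\le d(v)\bar d(v)+d(v)^2/\ell\le(2k+3)\,d(v)^2/\nu(v).$$
The sum exceeds $4/p$ times this bound with probability at most $p/4$. So, with probability at least $p/4$,
$$a_v\ge p\,d(v)/2\qquad\text{and}\qquad r_v:=\frac{a_v^2}{\sum_ja_{v,j}^2}\gtrsim\nu(v).\tag{10}$$
Fix colors and tags for which the set $\mathcal A$ of nodes satisfying (10) has $\sum_{v\in\mathcal A}d(v)\beta_v\ge pS/4$.

**Step 2: The functions.** Put $\eta=2^{-k-12}p^2$ and assume $\epsilon_0\le\eta$. For $v\in\mathcal A$, let $q_v=\lceil\eta S/(\epsilon\beta_v)\rceil$, and let $W=\sum_{v\in\mathcal A}a_v/q_v$. Then
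$$\frac{\eta S}{\epsilon}\le\beta_vq_v\le\frac{2\eta S}{\epsilon},\qquad\frac{p^2\epsilon}{16\eta}\le W\le\frac\epsilon\eta\le1.\tag{11}$$

Divide $[0,\frac12]^k$ into $q_v^k$ equal cubes. Index them by $(i,z)\in[q_v]\times[q_v]^{k-1}$, where $i$ refers to the first coordinate. Let $b_{v,i,z}(x)$ be the distance from $x$ to the complement of that cube in $\mathbb R^k$.

Let $\sigma=(\sigma_{v,i,z,j})$ be an array of signs. Consider a rainbow clique $C$ whose node of color 1 is $v\in\mathcal A$ and whose node of color 2 has tag $j$. Order its coordinates by color, let $e_2$ be the second unit vector, and set
$$\theta_C^\sigma(x)=\frac1{4q_v}+\sum_{i,z}\sigma_{v,i,z,j}\Big(b_{v,i,z}(x)-b_{v,i,z}(x-\tfrac12e_2)\Big).$$
All other clique functions are zero. The cubes and their translates have disjoint interiors, so $\theta_C^\sigma$ is 1-Lipschitz with values in $[0,1/(2q_v)]$. By (11), the sum $f^\sigma$ belongs to $\mathcal L(\mathcal G)$.

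**Step 3: A criterion for separation.** Given two arrays $\sigma,\sigma'$, put $\tau=(\sigma-\sigma')/2$. Call each pair $(v,z)$ a *block*, and give it weight $w_v=a_v/q_v^k$. The total weight is $W$. A block is *good* if, for at least half of the vectors $s\in\{\pm1\}^\ell$, some $i\in[q_v]$ satisfies
$$\sum_ja_{v,j}\,s_j\,\tau_{v,i,z,j}\ge a_v/4.\tag{12}$$
Otherwise it is *bad*.

Choose $y=(y_2,\dots,y_k)\in[0,\frac12]^{k-1}$ and $s\in\{\pm1\}^\ell$ uniformly and independently. Give each node of color $c\ge3$ the value $y_c$. Give each node of color 2 and tag $j$ the value $y_2$ if $s_j=1$, and $y_2+\frac12$ if $s_j=-1$. The cliques through $v\in\mathcal A$ then contribute
$$2\sum_{i,z}b_{v,i,z}(x_v,y)\sum_ja_{v,j}\,s_j\,\tau_{v,i,z,j}$$
to $f^\sigma-f^{\sigma'}$. A rainbow clique has only one node of color 1, so the values $x_v$ can be chosen separately.

Suppose $(v,z)$ is good. With probability at least $\frac12(2q_v)^{-(k-1)}$, the point $y$ lies in the concentric cube of half the side of cell $z$, and some $i$ satisfies (12). In that case take $x_v$ to be the midpoint of interval $i$. Then $b_{v,i,z}\ge1/(8q_v)$, and the contribution is at least $a_v/(16q_v)$. In all other cases take $x_v=0$, which contributes zero. Averaging over $(y,s)$,
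$$\|f^\sigma-f^{\sigma'}\|\ge2^{-k-4}\sum_{(v,z)\text{ good}}w_v.$$
If the good blocks have weight at least $W/2$, then by (11) this distance is at least $8\epsilon$.

**Step 4: A block is rarely bad.** Let $\sigma,\sigma'$ be independent and uniform, and fix a block. If it is bad, there is a set $Y\subseteq\{\pm1\}^\ell$ of density greater than $1/2$ such that (12) fails for all $s\in Y$ and all $i$.

Fix such a set $Y$ and one index $i$, and omit the subscripts $v,i,z$. Write $\tau_j=\sigma_j\zeta_j$, where the $\zeta_j=\mathbf 1[\sigma_j\ne\sigma'_j]$ are fair bits independent of $\sigma$. Put
$$X=\sum_ja_j\zeta_j,\qquad\rho=\min_{s\in Y}\sum_ja_j\mathbf 1[s_j\ne\sigma_j].$$
The maximum over $s\in Y$ of the left side of (12) is at least $X-2\rho$. Let $\pi$ be the probability that this maximum is below $a/4$.

With probability at least $1/4$, both $X\ge a/2$ and $\rho=0$. Hence $\pi\le3/4$.

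Next, bounded differences give $\Pr(X<3a/8)\le e^{-r/32}$. Since $(\mathbb E\rho)^2+(t-\mathbb E\rho)_+^2\ge t^2/2$, they also give
$$\Pr(\rho=0)\Pr(\rho\ge t)\le\exp\Big(-t^2\big/\sum_ja_j^2\Big).$$
Thus $\Pr(\rho\ge a/16)\le2e^{-r/256}$, and $\pi\le3e^{-r/256}$. Combining the two bounds on $\pi$,
$$\pi\le(3/4)^{4/5}\big(3e^{-r/256}\big)^{1/5}\le e^{-r/1280}.$$

Different indices $i$ are independent. A union bound over $Y$ gives
$$\Pr\big((v,z)\text{ is bad}\big)\le2^{2^\ell}e^{-r_vq_v/1280}\le e^{-r_vq_v/2000}.$$
The last step holds for small $\epsilon_0$, by (9), $r_v\ge1$, and $q_v\ge\eta S/\epsilon$.

**Step 5: Counting.** By (10) and (11),
$$w_v(S/\epsilon)^{k+1}\asymp\nu(v)\,q_v\lesssim r_vq_v.$$
So there is $\lambda\asymp(S/\epsilon)^{k+1}$, independent of $v$, such that each block is bad with probability at most $e^{-\lambda w_v}$. Moreover $\lambda w_v\gtrsim q_v$, so $\lambda w_v\ge4$ for small $\epsilon_0$. There are therefore at most $\lambda W/4$ blocks.

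The blocks are independent. A union bound over sets of blocks gives
$$\Pr(\text{bad blocks have weight}\ge W/2)\le2^{\lambda W/4}e^{-\lambda W/2}\le e^{-\lambda W/4}.$$
Draw $\lfloor e^{\lambda W/8}\rfloor$ independent arrays. With positive probability, every pair meets the criterion of Step 3. Finally, $\lambda W\asymp S^{k+1}\epsilon^{-k}\asymp\Psi^-$. ∎

### C. Proof of Theorem 3

We first build a short program that evaluates the terms of Lemma 9 exactly. We then run it on the H-tree. The lower bounds follow from Lemma 10 by counting.

#### 1) Programs

A *program* uses $O(1)$ real registers. Each instruction is either $y\leftarrow(y')_+$ or $y\leftarrow ay'+by''+c$, with constants $a,b,c\in[-1,1]$. Minima, maxima, and absolute values take $O(1)$ instructions. Since $y=y_+-(-y)_+$, one instruction is a shallow network with $O(1)$ parameters in $[-1,1]$, including those that preserve the other registers.

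**Lemma 11 (Arithmetic).** Let $K=2^l\ge2$. The following maps have programs of the stated lengths.

- (a) Loading, or multiplying by, a fixed $a/K$ with integer $|a|\le K^2$: $O(l)$.
- (b) $t\mapsto\lfloor t\rfloor$, for $t\in[0,K)$ with fractional part at most $1-1/K$: $O(l^2)$.
- (c) $(a,y)\mapsto ay$, for an integer $a\in[0,K)$ and a real $|y|\le K$: $O(l^2)$.
- (d) $t\mapsto\operatorname{dist}(t,\mathbb Z)$ on $[0,K]$: $O(l^2)$.
- (e) $i\mapsto y_i$, for a fixed list $y_0,\dots,y_{r-1}\in[-1,1]$: $O(r)$.
- (f) $i\mapsto c_i$, for a fixed list of $r\le K$ digits in $\{-6,\dots,6\}$: $O(r/B+B+l^2)$, for any power of two $B\le K$. The constants of this program have $O(B+l)$ bits.

*Proof:* (a) Use the constant $a/K^2$ and double $l$ times.

(b) For $e=l-1,\dots,0$, compute $b_e=\min\{1,(K(t-2^e)+1)_+\}$ and subtract $2^eb_e$ from $t$. By the hypothesis on the fractional part, the $b_e$ are exactly the binary digits of $\lfloor t\rfloor$. Accumulate $\sum_e 2^eb_e$.

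(c) Extract the bits of $a$ as in (b). Use $b_ey=\max\{-Kb_e,\min\{Kb_e,y\}\}$ and Horner's rule.

(d) Apply $t\leftarrow|t-2^e|$ for $e=l-1,\dots,0$, and return $\min\{t,1-t\}$.

(e) Accumulate $\sum_ey_e(1-|i-e|)_+$, keeping $i-e$ in a register.

(f) This is bit extraction [5]. Pad the list with zeros, and use (b) to write $i=i_1B+i_0$ with $0\le i_0<B$. By (e), retrieve
$$y=\sum_{e<B}(c_{i_1B+e}+6)\,16^{-e-1}.$$
The base-16 digits of $y$ are at most 12, so $16y$ has fractional part at most $4/5$. Thus (b), with 16 in place of $K$, extracts and removes the leading digit in $O(1)$ instructions. Do this for $e=0,\dots,B-1$, each time adding $\min\{\text{digit},\,12(1-|i_0-e|)_+\}$ to the output. Finally, subtract 6. ∎

#### 2) Decoding

**Lemma 12 (Decoding).** Let $g_1,\dots,g_p$, with $p\le m$, be terms in $k$ variables, with levels $O(L)$, amplitudes at most $3m$, and total size $r$. Let $g_0$ be empty. For each power of two $B\le2^{O(L)}$, the map
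$$(\iota,x)\mapsto g_\iota(x),\qquad\iota\in\{0,\dots,p\},\ x\in[0,1]^k,$$
has a program of length $O(p+L^2+r/B+B)$, whose constants have $O(L+B)$ bits.

*Proof:* Apply Lemma 11 with a sufficiently large $l=O(L)$. Concatenate the digits of all the terms into one list, and let $j^*$ be the largest level.

By (e) and (a), obtain from $\iota$ three integers: $q=2^j$, the offset $o$ of the digits of $g_\iota$ in the list, and $\alpha'=\alpha2^{j^*-j}$. For an empty term use $(q,o,\alpha')=(1,0,0)$. Compute $\xi=qx$ by (c).

For each $\chi\in\{0,1,2,3\}^k$, use (d) to compute
$$\mu_\chi=\min_a\big(1-\operatorname{dist}(\xi_a,\chi_a+4\mathbb Z)\big)_+.$$
Suppose first that $\mu_\chi>0$. Then exactly one $z\in\chi+4\mathbb Z^k$ has $\|\xi-z\|<1$. It lies in $\{0,\dots,q\}^k$, and
$$z_a=\chi_a-4+4\big\lfloor(\xi_a-\chi_a+5)/4\big\rfloor.$$
The argument of the floor has fractional part in $(0,\frac12)$, so (b) computes $z$. Compute the address $o+\sum_az_a(q+1)^{a-1}$ by (c), and the digit $c(z)$ by (f). With $\phi=\phi(\xi-z)$, compute $c(z)\phi=(c(z)+6)\phi-6\phi$ by (c). Clip the result to $[-6\mu_\chi,6\mu_\chi]$. Since $\phi\le\mu_\chi$, clipping does not change it.

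If $\mu_\chi=0$, the same instructions return zero because of the clipping. This is again the correct contribution of the class $\chi+4\mathbb Z^k$.

Add the $4^k$ results, multiply by $\alpha'$ using (c), and multiply by $2^{-j^*}$. For an empty term the sum is bounded by $6\cdot4^k$ and $\alpha'=0$, so the output is zero. ∎

#### 3) Upper Bounds

Fix $f$ and the terms $g_{C,s}$ of Lemma 9.

**Shared weights.** Number the maximal cliques by $\iota(C)\in[m]$, and let $K$ be the least power of two with $K\ge m$. On the edge from the $a$th leaf of $u_C$ to $u_C$, put
$$\kappa=\big(e_a,\ \mathbf 1[a=1]\,\iota(C)/K\big)\in\mathbb R^{\omega+1},$$
where $e_a\in\mathbb R^\omega$ is the $a$th unit vector. All other edge parameters vanish, so $O(m)$ entries are nonzero.

In the first iteration, a sender with first coordinate $x$ sends $(x+\kappa_a-1)_+$ for each $a\le\omega$, and also $\kappa_{\omega+1}$. After multiplying the aggregate by $n$, node $u_C$ holds $x_C$ and $\iota(C)$. Every other node obtains zero.

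For each $k$ and $s$, all nodes run the program of Lemma 12 for the terms $g_{C,s}$ with $|C|=k$. Cliques of other sizes are given empty terms. Choosing $B\asymp1+\sqrt r$, the total length is
$$O\Big(\sum_{s\le O(L)}\big(m+L^2+\sqrt{2^{-s}\Psi^+}\big)\Big)=O\big(mL+L^3+\sqrt{\Psi^+}\big).$$
Each instruction is one iteration of (3) with $M_t=0$. Afterwards, node $u_C$ holds the value $\sum_sg_{C,s}(x_C)$, and all other nodes hold the value zero.

It remains to add these values. Let $a_u^t$ be the sum of the values at distance exactly $t$ from $u$. On a tree, the usual recurrence for non-backtracking walks gives
$$a_u^1=\sum_{w\sim u}a_w^0,\qquad a_u^2=\sum_{w\sim u}(a_w^1-a_u^0),\qquad a_u^{t+1}=a_u^{t-1}+\sum_{w\sim u}(a_w^t-a_u^{t-1})\quad(t\ge2).$$
Each step costs $O(L)$ parameters in (3), including the multiplication by $n$. By (H1), the running sum $\sum_{t\le3n}a_u^t$ equals the approximant at every node. By (4),
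$$N_{\rm sh}\lesssim\sqrt{\Psi^+}+mL^3+nL\lesssim\sqrt{\Psi^+}.$$

**Node-specific weights.** Node $u_C$ reads $x_C$ from its children. It then evaluates each of its own terms by Lemma 12 with $p=1$.

Each result travels, in a separate coordinate and one edge per iteration, to a fixed leaf of $v_0$. Results that meet are added, and that leaf keeps a running sum. Transport costs $O(mn)$ parameters. The running sum costs $O(n)$ plus a constant times the length of the longest computation. All other weights are zero.

With $B\asymp1+\sqrt{\operatorname{size}(g_{C,s})}$, the Cauchy–Schwarz inequality bounds the total by
$$O\Big(mn+mL^3+\sum_s\sqrt{m\,2^{-s}\Psi^+}\Big)=O\big(\sqrt{m\Psi^+}+mn\big).$$

**Finite precision.** Use the same construction with $B\asymp L$. All parameters then have $O(L)$ bits. Their number is $O(\Psi^+/L+mL^3+mn)$, which is $O(\Psi^+/L)$ by (4).

#### 4) Lower Bounds

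Suppose that each function of Lemma 10 has an $\epsilon$-approximation with at most $N$ parameters. For parts 1 and 2, we show that
$$\Psi^-\lesssim N(N+nL).\tag{13}$$
Since $nL\lesssim\sqrt{\Psi^-}$, this implies $N\gtrsim\sqrt{\Psi^-}$.

**Shared weights.** If some $U_t$ has no nonzero parameter, all earlier iterations can be deleted. We may thus assume that there are $T\le N+1$ iterations. After deleting unused coordinates and hidden units, all dimensions are $O(N)$. By (H1), the positions of the nonzero parameters can be chosen in $\exp(O(N(\log(N+2)+n\log n)))$ ways.

Fix these positions, and perturb each parameter by at most $\eta$ within $[-1,1]$. Suppose the inputs of an affine map with $s$ parameters are bounded by $\Gamma\ge1$ and change by at most $\Gamma\eta$. Since $2s\le2^s$, its outputs satisfy the same two bounds with $2^s\Gamma$ in place of $\Gamma$. ReLU and the final mean preserve these bounds. By (H1), each aggregation at most doubles $\Gamma$.

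The inputs and edge parameters satisfy the bounds with $\Gamma=1$. Hence the output changes by at most $2^{N+T}\eta$. Round the parameters with $\eta=\epsilon2^{-2N-1}$. Each packing function is then within $2\epsilon$ of a rounded network, so distinct functions give distinct networks. There are $\exp(O(N(N+nL)))$ rounded networks, which proves (13).

**Arbitrary real weights.** A node-specific neural tree unrolls into a feedforward network of linear and ReLU units with the same parameters. Consider any such network. Units with no nonzero incoming parameter can be removed, leaving at most $N$ units. There are $\exp(O(N\log(N+n)))$ possible architectures.

The packing functions are $m$-Lipschitz. On a grid of mesh at most $\epsilon/(2m)$, any two of them therefore differ somewhere by more than $4\epsilon$. At that point, their approximants are separated by a threshold in $\epsilon\mathbb Z\cap[-1,2]$. The number $P$ of pairs consisting of a grid point and a threshold satisfies $\log P\lesssim nL$.

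Fix an architecture. For each such pair and each of the at most $2^N$ activation patterns, consider the preactivations and the output minus the threshold. These are polynomials of degree at most $N+1$ in the parameters, and there are at most $(N+1)2^NP$ of them. By induction through the network, their signs determine every comparison of the output with a threshold. By Warren's bound, one architecture accounts for at most $\exp(O(N(N+\log P)))$ packing functions. Summing over architectures proves (13).

**Finite precision.** There are $\exp(O(N(L+\log(N+n))))$ networks, and distinct packing functions need distinct networks. If $N>\Psi^-$, there is nothing to prove. Otherwise $\log(N+n)\lesssim L$ by Lemma 8, and so $N\gtrsim\Psi^-/L$. ∎

### D. Proof of Corollary 4

1) We have $S_\omega^-\ge1$, so $\Psi^-\ge\epsilon^{-\omega}$. Lemma 8 gives $\Psi^+\lesssim m^{\omega+1}\epsilon^{-\omega}$. Now apply Theorem 3.

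2) Order the nodes so that each has at most $\Delta$ later neighbors. A clique is determined by its first node and a set of later neighbors of that node. Hence $\omega\le\Delta+1$ and $m_k\le2^\Delta|V_k|\le2^\Delta S_k^-$. With Lemma 8, both $\Psi^-$ and $\Psi^+$ are of order $\sum_km_k^{k+1}\epsilon^{-k}$. Now apply Theorems 2 and 3.

3) For $k\ge3$, Hölder's inequality gives
$$(S_k^+)^{k+1}\le\Big(\sum_v\nu_k^+(v)\Big)\Big(\sum_vd_k(v)\Big)^k\lesssim\min\{m,nL\}\,m^k.$$
The summand of $\Psi^+$ with $k=2$ is $O(m^3\epsilon^{-2})=O((m/\epsilon)^\omega)$. This proves the upper bound.

In the complete $\omega$-partite graph with equal parts, $d_\omega(v)=\omega m/n$ and $d_\omega(v)/\bar d_\omega(v)=n/\omega$. If $\epsilon\ge2^{-n}$, then $L\lesssim n$, so $\nu_\omega^-(v)\gtrsim L$. Therefore $\Psi^-\gtrsim nL\,(m/\epsilon)^\omega$, and Theorem 3 gives the matching lower bound. ∎
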